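# The Price of a Switching Limit in Batched Fixed-Confidence Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In batched best-arm identification with a switching limit, every batch has $B$ plays and may use at most $s+1$ of the $K$ arms. The known bounds on the number of batches do not depend on $s$. We determine how many batches the limit adds. Consider Gaussian arms, high confidence, and instances that need a sufficiently large constant number of batches per arm. We show that the minimax excess over the Garivier–Kaufmann bound is $\gamma K$, to within nine batches. The constant $\gamma$ is explicit in $B$ and $s$, and for large batches it tends to

$$\frac{1}{s+1}\left(1-\frac23\sqrt{\frac{s}{s+1}}\right).$$

This excess is the cost of finding the arms that deserve long runs of plays, and the constant is the value of a secretary-type problem. The lower bound holds at every confidence level. It implies that no algorithm is uniformly within a factor $1.26$ of instance optimal, however small the error probability is.

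## 1 Introduction

An experimenter who compares treatments or production settings often cannot change between them freely. Mwai, Malekipirbazari and Johansson [13] model this in fixed-confidence best-arm identification by dividing time into batches of $B$ plays and allowing at most $s$ switches inside each batch. They give a lower bound on the expected number of batches, and tracking algorithms that match it as the error probability $\delta$ tends to zero with everything else fixed.

Both of their bounds equal the unconstrained bound of Garivier and Kaufmann [8] divided by $B$, whatever the value of $s$. Yet their simulations show a loss when $B$ is large and $s$ is small, and they leave open an upper bound that accounts for switching. We ask a sharper question: *exactly how many batches does the limit cost the best possible algorithm?*

The batched bandit literature does not answer this, because it lets a batch contain any number of distinct arms. In that setting, Jun et al. [12] study elimination with batches of fixed size, and Agrawal et al. [1] retain asymptotic optimality with batches of size $o(\log(1/\delta))$. Later works minimize the number of batches when their sizes are free [10, 11, 16]. Limits and charges on the *total* number of switches have been studied for regret minimization [5, 14] and for indifference-zone selection [9]. A per-batch limit differs from these because unused switches cannot be saved for later. Finally, learning the optimal allocation has a statistical cost even without constraints [15, 2]. That cost is of lower order as $\delta\to0$, whereas the cost studied here persists when $B$ is proportional to $\log(1/\delta)$.

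**Main contributions.** **1)** We prove a lower bound that exceeds that of [13] by an explicit term linear in $K$ (Section 3). **2)** We give an algorithm, Scan–Host–Pack, that attains the same term, which determines the minimax excess up to a constant number of batches (Section 4). Both results also give the smaller constant that applies when the difficulty is spread over many arms. **3)** We deduce that instance optimality is impossible under the limit, and that at a fixed switching rate, longer batches reduce the leading term of the excess (Section 5).

## 2 Problem Formulation

There are $K\ge2$ arms, and arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards. An *instance* is a vector $\mu\in\mathbb R^K$ with a unique best arm $a^*$, whose mean is $\mu^*$. We write $\Delta_a=\mu^*-\mu_a$ for $a\ne a^*$, and $\Delta_{a^*}=\Delta_{\min}=\min_{a\neq a^*}\Delta_a$. Let

$$H(\mu)=\sum_{a=1}^K\Delta_a^{-2},\qquad \kappa(\mu)=H(\mu)\Delta_{\min}^2 .$$

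The quantity $\kappa(\mu)$ is the effective number of hard arms. Every instance has $2\le\kappa(\mu)\le K$.

Fix integers $B$ and $s$ with $1\le s\le\min(B,K)-1$, and put $m=s+1$. As in [13], each batch is a configuration from

$$\mathcal C=\Big\{c\in\mathbb N^K:\ \sum_a c_a=B,\ \|c\|_0\le m\Big\},$$

and its rewards are observed when it ends. A batch *opens* an arm if it plays that arm for the first time. Algorithms may randomize, but every batch must lie in $\mathcal C$. We write $\beta$ for the number of batches and $N_a$ for the number of plays of arm $a$. For $\delta\in(0,1/2)$, an algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and returns $a^*$ with probability at least $1-\delta$.

Let $\mathrm{kl}_\delta=(1-2\delta)\log\frac{1-\delta}{\delta}$, which lies between $\log\frac1{2.4\delta}$ and $\log\frac1\delta$. By [8, Lemma 1], a $\delta$-correct algorithm with $\mathbb E_\mu[\beta]<\infty$ satisfies

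$$\sum_a\mathbb E_\mu[N_a]\frac{(\mu_a-\lambda_a)^2}{2}\ge \mathrm{kl}_\delta \tag{1}$$

for every instance $\lambda$ with a different best arm. For Gaussian arms, the resulting characteristic time is

$$T^*(\mu)=\min\Big\{\sum_a x_a:\ x>0,\ \ \frac1{x_{a^*}}+\frac1{x_a}\le\frac{\Delta_a^2}{2}\ \text{ for all }a\ne a^*\Big\}. \tag{2}$$

Every feasible $x$ has $x_a\ge2\Delta_a^{-2}$, and $x_a=4\Delta_a^{-2}$ is feasible. Hence $2H\le T^*\le4H$.

The convex hull of $\mathcal C$ is the whole simplex scaled by $B$. The lower bound of [13, Theorem 1] therefore reads, for every $s$,

$$\mathbb E_\mu[\beta]\ge n(\mu):=\frac{T^*(\mu)\,\mathrm{kl}_\delta}{B}.$$

We study the *excess* $\mathbb E_\mu[\beta]-n(\mu)$.

## 3 Lower Bounding the Excess Number of Batches

One might expect the excess to come from the difficulty of fitting an allocation into sparse batches. However, a known allocation fits with no loss once it is long enough.

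**Proposition 1.** *Let $d\in\mathbb N^K$, and let $q$ be an integer with $q\ge(K-1)/s$ and $qB\ge\sum_a d_a$. Then there are $c^1,\dots,c^q\in\mathcal C$ with $c^1+\dots+c^q\ge d$ coordinatewise.*

For $s=1$ this is the construction behind Walker's alias method [17]. The general packing problem is known as bin packing with splittable items and cardinality constraints [4, 6]. We claim no novelty for Proposition 1, and include a proof in Appendix C.

### 3.1 A Lower Bound from the Search for Hard Arms

Suppose that $k$ arms need many plays and that the others can be dismissed at a glance. When a fraction $v$ of the arms is still unopened, all $k$ hard arms are unopened with probability about $v^k$. The learner then has two natural options.

- It can open $m$ arms. This wastes the batch, at a cost of $1/m$ batches per arm opened.
- It can open $s$ arms with one play each and give the rest of the batch to the best arm seen so far. This costs $\frac1B+(\frac1s-\frac1B)v^k$ batches per arm in expectation.

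Taking the cheaper option at each $v$ suggests the constant

$$\gamma_k=\int_0^1\min\Big\{\frac1m,\ \frac1B+\Big(\frac1s-\frac1B\Big)v^k\Big\}dv=\frac1m-\frac{k}{k+1}\Big(\frac1m-\frac1B\Big)\theta^{1/k}, \tag{3}$$

where

$$\theta=\frac{1/m-1/B}{1/s-1/B}=\frac{s(B-s-1)}{(s+1)(B-s)}\in[0,1).$$

Our first theorem shows that no use of the observed rewards improves on this.

**Theorem 1.** *Let $2\le k\le K$ be an integer, $\delta\in(0,1/2)$ and $n>0$. For every $\delta$-correct algorithm there is an instance with $\kappa(\mu)\ge k$ and $n\le n(\mu)\le n+1$ on which*

$$\mathbb E_\mu[\beta]\ \ge\ n(\mu)+\gamma_kK-\frac{2\delta K}{m}-4k .$$

The proof is in Appendix A. The arms come in groups of $k$, all with the same internal gaps, so finding a close contest does not reveal that it is the contest for first place. The group levels follow the Pareto–uniform prior known from the secretary problem [7]. Under this prior, a large observed mean gives no assurance that it is the largest.

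## 4 A Matching Algorithm

On a general instance, the best arm seen so far may need only a few plays, while many arms below it need most of the budget. The algorithm must therefore choose where to put the spare plays of a batch before it knows the best mean or any gap.

### 4.1 Scan, Host and Pack

Algorithm 1 opens the arms in random order. It first *scans* $m$ arms per batch, until the unopened fraction is about $\theta^{1/k}$. It then opens $s$ arms per batch and gives the remaining plays to a *host*, chosen by an optimistic index in the style of UCB-E [3]. Once the gaps are accurately estimated, it *packs* the remaining allocation using Proposition 1. Finishing with one planned allocation and a test follows [10, 16].

The algorithm takes an integer $k\in[2,K]$ and an accuracy $\eta\in(0,\frac1{20m}]$. Put $L=\lceil\eta B\rceil$. Then $mL\le B$, since either $L=1$ or $L\le2\eta B$.

The algorithm runs in attempts, each with fresh data and a parameter $\Lambda$. Within an attempt, $N_a$ counts the plays of arm $a$, and $M_a$ counts the batches in which it has been played. We write $\hat\mu_a(i)$ for the mean of its first $iL$ rewards, and set

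$$r(i)=\sqrt{\frac{\Lambda}{iB}},\qquad \hat\mu_a=\hat\mu_a(M_a),\qquad r_a=r(M_a).$$

In Steps 1–2, an arm gets at least $L$ plays in every batch that uses it, so $\hat\mu_a$ is available for every opened arm.

**Algorithm 1: Scan–Host–Pack**

Set $\Lambda_0=\max\{\log(2/\delta),\ 12\eta^{-3}\log(K/\eta)\}$. For $j=0,1,2,\dots$, run the following attempt with $\Lambda=2^j\Lambda_0$, until an arm is returned. Abandon an attempt rather than let it exceed $Q=\exp(\eta^3\Lambda/12)$ batches.

1. **Scan.** Order the arms uniformly at random. Play $F=\lfloor(1-\theta^{1/k})K/m\rfloor$ batches. Each opens the next $m$ arms, with at least $L$ plays per arm.
2. **Host.** Repeat the batch below until all arms are open and some arm $\hat a$ satisfies
$$\hat\mu_{\hat a}-\hat\mu_a\ge\tfrac13\max(r_{\hat a},r_a)\quad\text{for all }a\ne\hat a. \tag{4}$$
Open the next $s$ arms, or as many as remain, with $L$ plays each. Give all other plays to the *host*, the previously opened arm that maximizes $\hat\mu_a+r_a$. If no arm was opened previously, give them to one of the new arms.
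3. **Pack.** Let $\hat x$ solve Eq. (2) for $\hat\mu$. Set $t_a=\Lambda\hat x_a/(1-8\eta)^2$, $i_a=\lceil t_a/L\rceil$ and $d_a=(i_aL-N_a)_+$. Cover $d$ with $q=\max\{\lceil\sum_ad_a/B\rceil,\lceil(K-1)/s\rceil\}$ batches, using Proposition 1.
4. **Test.** Return $\hat a$ if, for all $a\neq\hat a$,
$$\hat\mu_{\hat a}(i_{\hat a})-\hat\mu_a(i_a)\ge(1+\eta)\sigma_a,\qquad \sigma_a^2:=2\Lambda\Big(\frac1{i_{\hat a}L}+\frac1{i_aL}\Big).$$

### 4.2 An Upper Bound on the Excess

**Theorem 2.** *Algorithm 1 is $\delta$-correct. Let $\mu$ be an instance with*

$$\log(1/\delta)\ge12\eta^{-3}\log\frac{n(\mu)+K}{\eta}. \tag{5}$$

*(a) We have $\mathbb E_\mu[\beta]\le(1+50\eta)\,n(\mu)+2K/s+3$.*

*(b) If also $\kappa(\mu)\ge k$ and $n(\mu)\ge40kK$, then*

$$\mathbb E_\mu[\beta]\le(1+50\eta)\,n(\mu)+\gamma_kK+4 .$$

The proof, in Appendix B, treats Step 2 as a queue. Each opened arm brings a job whose size is of order $\Lambda/(B\Delta_a^2)$ batches. The algorithm does not know these sizes. Nevertheless, while any job is waiting, the host receives plays that the final allocation would have required anyway. Hosting can thus waste plays only when the queue is empty. The number of such batches is bounded by a convex function of the job sizes, whose worst case is $k$ equal jobs. This is the situation of Theorem 1.

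**Tightness of the bound.** The two theorems determine the minimax excess.

**Corollary 1.** *Let $\bar n\ge40kK+1$ and*

$$\mathcal M=\{\mu:\ \kappa(\mu)\ge k,\ \ 40kK\le n(\mu)\le\bar n\}.$$

*There is $\delta_0>0$, depending only on $\bar n$, such that for all $\delta\le\delta_0$ and all $B$ and $s$,*

$$\gamma_kK-4k-1\ \le\ \inf_{\delta\text{-correct}}\ \sup_{\mu\in\mathcal M}\big(\mathbb E_\mu[\beta]-n(\mu)\big)\ \le\ \gamma_kK+5 .$$

*Proof.* Take $\eta=1/(50\bar n)$ and $\log(1/\delta_0)=12\eta^{-3}\log(2\bar n/\eta)$. Then Eq. (5) holds on $\mathcal M$, and $2\delta K/m\le1$. Apply Theorem 2(b), and Theorem 1 with $n=40kK$. ∎

For $k=2$ the condition on $\kappa$ is vacuous, and we obtain the statement in the abstract with $\gamma=\gamma_2$.

Much less confidence is needed to identify the leading term. Fix $s$ and $k$, and let $K\to\infty$ with $\bar n=O(K)$ and $\log(1/\delta)/\log K\to\infty$. Then Eq. (5) permits $\eta\to0$, and the minimax excess is $(1+o(1))\gamma_kK$. In this regime the excess is a constant fraction of the whole exploration time.

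**Comparison to earlier guarantees.** For a fixed instance, take $\eta=(\log(1/\delta))^{-1/4}$ and let $\delta\to0$. Theorem 2(a) recovers the asymptotic optimality of [13] and extends it to every $B=o(\log(1/\delta))$. When the switching limit is vacuous, that is $m=\min(B,K)$, we have $\gamma_kK\le\max(1,K/B)$. Apart from rounding, the excess in Corollary 1 is therefore due to the limit and not to batching.

## 5 Consequences

**Size of the excess.** Table 1 evaluates Eq. (3) for large batches. Opening all arms as fast as possible takes about $K/m$ batches, nearly all of which are wasted on the instances of Theorem 1. This is roughly two to three times the optimal excess.

Table 1: The case $k=2$, $B\to\infty$.

| $s$ | 1 | 2 | 3 | 7 | large |
|---|---|---|---|---|---|
| Optimal excess per arm, $\gamma_2$ | 0.264 | 0.152 | 0.106 | 0.047 | $\sim 1/(3s)$ |
| Scanning all arms first, $1/m$ | 0.500 | 0.333 | 0.250 | 0.125 | $\sim 1/s$ |
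| Fraction opened in Step 1 | 0.293 | 0.184 | 0.134 | 0.065 | $\sim 1/(2s)$ |

**No instance-optimal algorithm.** An algorithm tuned to one instance can skip the search there and remain correct everywhere. This gives a separation at first order.

**Corollary 2.** *Fix $s\ge1$ and $\rho<1+\frac{s}{s+1}\big(1-\frac23\sqrt{s/(s+1)}\big)$. For every sufficiently large $K$ there is $\delta_0>0$ such that the following holds for all $B\ge K$ and $\delta\le\delta_0$. Every $\delta$-correct algorithm has an instance on which its expected number of batches is at least $\rho$ times that of another $\delta$-correct algorithm obeying the same limit.*

The bound on $\rho$ exceeds $1.26$ at $s=1$ and increases to $4/3$. The proof is in Appendix B.4.

**Choosing the batch size.** In [13], the batch size is a device for enforcing a switching rate $\alpha=m/B$. At a fixed rate $\alpha<1$, the leading term of the excess, measured in plays, is

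$$B\gamma_2K=\frac K\alpha\left(1-\frac23(1-\alpha)\sqrt{\frac{s(1-\alpha)}{1+s(1-\alpha)}}\right).$$

This decreases as $s$ and $B$ grow together. For small $\alpha$ it falls from about $0.53K/\alpha$ at $s=1$ towards $K/(3\alpha)$. The error in Corollary 1 is $O(m/\alpha)$ plays, which is of lower order when $s=o(K)$. In this regime the shortest admissible batches are not the best choice.

## 6 Discussion

A per-batch switching limit restricts how fast a learner can inspect new arms. Its minimax cost is the value of a search problem in which one slot per batch can either inspect another arm or be used on the arms already seen.

The hardness assumption in Corollary 1 cannot simply be dropped. Every suboptimal arm must be opened with probability at least $1-2\delta$, so instances with $n(\mu)$ near zero have an excess of at least about $K/m$. Theorem 2(a) covers these instances with an additive term of the same order, but we have not determined the exact transition between easy and hard instances.

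The constants in Theorem 2 are not optimized, and Eq. (5) requires very small $\delta$, so we make no claim about performance at practical confidence levels. Our lower bound also uses Gaussian means with an unrestricted range. The exact price for other reward families remains open.

# Appendix

## A Proof of Theorem 1

**Step 1. The prior.** Let $G=\lfloor K/k\rfloor$ and $K'=kG$. The characteristic time $T_k$ of the $k$-armed instance $(\Delta,0,\dots,0)$ is proportional to $\Delta^{-2}$. Choose $\Delta>0$ so that $T_k\,\mathrm{kl}_\delta=nB$.

Draw $\Theta$ with density $z^{-2}$ on $[1,\infty)$. Given $\Theta$, draw *levels* $V_1,\dots,V_G$ independently and uniformly from $[0,\Theta]$. Assign the *labels* $(g,j)\in[G]\times[k]$ to arms $1,\dots,K'$ by an independent uniform bijection. The arm with label $(g,j)$ belongs to group $g$ and has mean

$$DV_g+\Delta\,\mathbb 1[j=1],$$

where $D>0$ is chosen below. The remaining $K-K'$ arms have mean $0$. The *top group* is the group with the largest level. Almost surely it is unique, and it contains the unique best arm.

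Restricting Eq. (2) to the top group shows that $n(\mu)\ge n$. As $D\to\infty$, all gaps outside the top group tend to infinity almost surely. The optimal allocation for the top group then extends to a feasible point of Eq. (2) by setting $x_a=(\Delta_a^2/2-1/x_{a^*})^{-1}\to0$ on the other arms. Hence $n(\mu)\to n$. We fix $D$ so large that the event

$$\mathcal G=\{\Delta_{\min}=\Delta,\ \ n(\mu)\le n+\tfrac14\}$$

has probability at least $1-1/(4K)$. On $\mathcal G$ we have $\kappa(\mu)\ge k$. We may assume that $\mathbb E_\mu[\beta]<\infty$ on $\mathcal G$, since otherwise we are done.

**Step 2. The top group needs $nB$ plays.** Fix $\mu\in\mathcal G$ and an arm $a\ne a^*$ of the top group. By continuity, Eq. (1) holds for every $\lambda$ with $\lambda_a=\lambda_{a^*}$. Changing only these two means and optimizing their common value gives

$$\frac{\mathrm{kl}_\delta}{\mathbb E_\mu[N_{a^*}]}+\frac{\mathrm{kl}_\delta}{\mathbb E_\mu[N_a]}\le\frac{\Delta^2}2 .$$

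By Eq. (2), the top group receives at least $T_k\mathrm{kl}_\delta=nB$ plays in expectation.

Call a batch *opening* if it opens a labelled arm. Let $W$ count the plays of arms outside the top group during opening batches. Then $0\le W\le KB$, and on $\mathcal G$,

$$\mathbb E_\mu[\beta]\ge n+\mathbb E_\mu[W]/B. \tag{6}$$

From now on, $\mathbb E$ without a subscript also averages over the prior.

**Step 3. The posterior.** Let $\mathcal F_b$ be generated by the algorithm's internal randomness, the rewards of the first $b$ batches, and the labels and levels of the arms opened in those batches. A group is *seen* if one of its arms is open.

The likelihood of this information depends on $(\Theta,V)$ only through the seen levels. Suppose that $u$ groups are unseen, and let $\bar V$ be the maximum of $1$ and the seen levels. Given $\mathcal F_b$, the density of $\Theta$ is proportional to $z^{-2-(G-u)}$ on $[\bar V,\infty)$. Given $\Theta$ as well, the unseen levels are independent and uniform on $[0,\Theta]$. They are therefore all at most $\bar V$ with probability

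$$\mathbb E\big[(\bar V/\Theta)^u\mid\mathcal F_b\big]=\frac{G-u+1}{G+1}.$$

It follows that

$$\mathbb P(\text{the top group is unseen}\mid\mathcal F_b)\ge\frac u{G+1}. \tag{7}$$

List the labelled arms in the order in which they are opened, breaking ties by index, and append those never opened in index order. At every stage, the remaining labels are uniformly assigned to the remaining arms. The resulting sequence of labels is thus a uniform random ordering. Let $u_i$ be the number of groups absent from its first $i$ entries, and put $p_i=u_i/(G+1)$.

**Step 4. The cost of opening an arm.** Define the nondecreasing function

$$h(p)=\min\{B/m,\ 1+(B/s-1)p\}=1+(B/s-1)\min(p,\theta).$$

Suppose that batch $b$ starts with $i$ labelled arms open and opens $j\ge1$ more. Both numbers are $\mathcal F_{b-1}$-measurable. Let $W_b$ be $B$ minus the number of its plays on *previously opened* arms of the top group. Set $W_b=0$ for all other $b$.

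If $j=m$, then $W_b=B$. If $j\le s$, then $W_b\ge j$ always, and $W_b=B$ when the top group is unseen at the start of the batch. In the latter case, Eq. (7) gives

$$\mathbb E[W_b\mid\mathcal F_{b-1}]\ge j+(B-j)p_i\ge j\big(1+(B/s-1)p_i\big).$$

For every $j$, therefore,

$$\mathbb E[W_b\mid\mathcal F_{b-1}]\ge j\,h(p_i)\ge\sum_{l=i}^{i+j-1}h(p_l),$$

because $p_l$ is nonincreasing in $l$. At most $k$ batches open an arm of the top group, so $W\ge\sum_bW_b-kB$.

We must also account for arms that are never opened. Fix an instance and an arm $a\ne a^*$. The algorithm returns $a$ with probability at most $\delta$. The event that it neither opens nor returns $a$ has the same probability after $\mu_a$ is raised above all other means, so this probability is also at most $\delta$. The expected number of unopened arms is therefore at most $2\delta K+1$. Since $h\le B/m$, summing over batches gives

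$$\mathbb E[W]\ge\mathbb E\sum_{i=0}^{K'-1}h(p_i)-kB-\frac{(2\delta K+1)B}{m}. \tag{8}$$

**Step 5. Evaluating the sum.** Generate the uniform ordering by giving the labels independent uniform marks in $[0,1]$ and sorting them in decreasing order. The mark of a group is the largest of its $k$ marks, so its $k$th power is uniform.

For $1\le u<G$, the number $R_u=\#\{0\le i<K':u_i<u\}$ equals the number of labels whose mark is below the $u$th smallest group mark. Fix a label. Deleting its group can only increase this order statistic, and makes it independent of the label's mark. After the deletion, the $k$th power of the order statistic has mean $u/G$. Jensen's inequality gives

$$\mathbb E[R_u]\le K'f(u/G),\qquad f(y):=\min(1,y^{1/k}).$$

The same bound is trivial for $u\ge G$.

For $y\in[0,1)$, the condition $p_i\le y$ means $u_i<u$, where $u=\lfloor y(G+1)\rfloor+1\le yG+2$. Using $0\le f\le1$ and $K'/G=k$, we get

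$$\mathbb E\sum_{i=0}^{K'-1}\min(p_i,\theta)\ge K'\int_0^\theta\big(1-f(y+2/G)\big)dy\ge K'\theta\Big(1-\frac k{k+1}\theta^{1/k}\Big)-2k .$$

Since $(B/s-1)\theta=B/m-1$, this yields $\mathbb E\sum_ih(p_i)\ge B\gamma_kK'-2kB$.

**Step 6. Conclusion.** We have $\gamma_k\le1/m\le1/2$ and $K-K'\le k-1$. Eq. (8) therefore gives

$$\mathbb E[W]/B\ge\gamma_kK-2\delta K/m-\tfrac72k .$$

The complement of $\mathcal G$ contributes at most $1/4$ to the left side. Hence some $\mu\in\mathcal G$ has

$$\mathbb E_\mu[W]/B\ge\gamma_kK-2\delta K/m-\tfrac72k-\tfrac14.$$

Combining this with Eq. (6) and $n\ge n(\mu)-\frac14$ proves the theorem. ∎

## B An Upper Bound for Scan–Host–Pack

In Appendices B.1–B.2 we fix one attempt and write $\nu=\Lambda T^*(\mu)/B$. Throughout, $\eta\le1/40$ and $Q\ge K/\eta\ge80$. We regard the rewards of each arm in the attempt as an infinite sequence drawn in advance. Define

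$$\mathcal E=\big\{|\hat\mu_a(i)-\mu_a|\le\eta\,r(i)\ \text{ for all }a\text{ and all }1\le i\le Q/\eta\big\}.$$

Every estimate used by the attempt has $iL\le QB$, and hence $i\le Q/\eta$.

### B.1 Correctness and the Length of an Attempt

**Lemma 1.** *We have $\mathbb P(\mathcal E^c)\le Q^{-3}$. The attempt returns a wrong arm with probability at most $e^{-\Lambda}$.*

*Proof.* Since $L\ge\eta B$, each inequality in $\mathcal E$ fails with probability at most $2e^{-\eta^3\Lambda/2}=2Q^{-6}$. There are at most $KQ/\eta\le Q^2$ of them, which proves the first claim.

A wrong answer requires an arm $a\ne a^*$ and indices $i,i'\le Q/\eta$ with

$$\hat\mu_a(i)-\hat\mu_{a^*}(i')\ge(1+\eta)\sqrt{2\Lambda\Big(\frac1{iL}+\frac1{i'L}\Big)}.$$

For fixed $(a,i,i')$, the Gaussian tail bound gives probability at most $e^{-(1+2\eta)\Lambda}$. The number of triples is at most $K(Q/\eta)^2\le Q^4\le e^{2\eta\Lambda}$. ∎

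For the analysis, define the job sizes

$$z_a=\frac{\Lambda}{5B\Delta_a^2},\qquad y_a=\lfloor z_a\rfloor .$$

An opened arm is *waiting* if $M_a\le y_a$, or equivalently $r_a\ge\sqrt5\,\Delta_a$. A batch of Step 2 is *busy* if some arm is waiting at its start, and *idle* otherwise. Let $K_2=K-mF$ and $J=\lceil K_2/s\rceil$. Exactly the first $J$ batches of Step 2 open arms, and $F+J\le K/s+1$.

**Lemma 2.** *On $\mathcal E$, arm $a$ hosts at most $1.06\,\Lambda/(B\Delta_a^2)$ busy batches, and only the first $J$ batches of Step 2 can be idle.*

*Proof.* A waiting arm $a'$ has index

$$\hat\mu_{a'}+r_{a'}\ge\mu_{a'}+(1-\eta)\sqrt5\,\Delta_{a'}\ge\mu_{a'}+2\Delta_{a'}\ge\mu^*+\Delta_{\min}.$$

The host $a$ of a busy batch therefore satisfies $\mu_a+(1+\eta)r_a\ge\mu^*+\Delta_{\min}$. Whether or not $a=a^*$, this implies $(1+\eta)r_a\ge\Delta_a$, and so $M_a\le1.06\,\Lambda/(B\Delta_a^2)$. An arm about to host for the $i$th time has $M_a=i$, which proves the first claim.

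Now suppose that all arms are open and none is waiting. For $a\ne a^*$, let $\bar r=\max(r_a,r_{a^*})$, so that $\bar r<\sqrt5\,\Delta_a$. Then

$$\hat\mu_{a^*}-\hat\mu_a\ge\Delta_a-2\eta\bar r\ge(5^{-1/2}-2\eta)\bar r\ge\bar r/3 .$$

Thus Eq. (4) holds and Step 2 ends. ∎

Let $w_a$ count the plays of arm $a$ in Steps 1–2, excluding those it receives as the host of a busy batch. Put $w=\sum_aw_a$. On $\mathcal E$, Lemma 2 gives

$$w/B\le F+J\le K/s+1. \tag{9}$$

**Lemma 3.** *Suppose that $Q\ge3\nu+2K+2$. On $\mathcal E$, the attempt returns $a^*$ after at most*

$$\max\{(1+43\eta)\nu,\ \ 0.53\nu+K/s\}+w/B+1 \tag{10}$$

*batches.*

*Proof.* By Lemma 2 and $2H\le T^*$, there are at most $0.53\nu$ busy batches. Steps 1–2 thus use at most $0.53\nu+K+1<\lfloor Q\rfloor$ batches, and are completed.

At the end of Step 2, put $\hat\Delta_a=\hat\mu_{\hat a}-\hat\mu_a>0$ for $a\ne\hat a$. By Eq. (4) and $\mathcal E$,

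$$|\mu_{\hat a}-\mu_a-\hat\Delta_a|\le6\eta\hat\Delta_a.$$

Hence $\hat a=a^*$ and

$$(1-6\eta)\hat\Delta_a\le\Delta_a\le(1+6\eta)\hat\Delta_a .$$

Scaling a solution of Eq. (2) shows that $T^*(\hat\mu)\le(1+6\eta)^2T^*(\mu)$. Therefore

$$\sum_at_a\le\Big(\frac{1+6\eta}{1-8\eta}\Big)^2\nu B\le(1+43\eta)\nu B. \tag{11}$$

Feasibility of $\hat x$ gives, for $a\ne a^*$,

$$\frac1{t_{a^*}}+\frac1{t_a}\le\frac{(1-8\eta)^2\hat\Delta_a^2}{2\Lambda}\le\frac{\Delta_a^2}{2\Lambda}. \tag{12}$$

In particular, $t_a\ge2\Lambda/\Delta_a^2$ for every arm, including $a^*$.

Let $N_a$ denote the counts at the end of Step 2. Lemma 2 gives $N_a\le t_a+w_a$. Every arm has $w_a\ge L$, so also $i_aL\le t_a+w_a$. The length of the attempt is $\sum_aN_a/B+q$, and there are two cases.

- If $q=\lceil\sum_ad_a/B\rceil$, the length is at most $\sum_a\max(N_a,i_aL)/B+1$. By Eq. (11), this is at most $(1+43\eta)\nu+w/B+1$.
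- If $q=\lceil(K-1)/s\rceil$, the length is at most $0.53\nu+w/B+K/s+1$.

This gives Eq. (10). By Eq. (9) it is at most $Q$, so the attempt reaches the test.

By Eq. (12), $\sigma_a\le(1-8\eta)\hat\Delta_a$. Since $L\le B$, we also have $r(i_{a^*})+r(i_a)\le\sigma_a$. On $\mathcal E$, it follows that

$$\hat\mu_{a^*}(i_{a^*})-\hat\mu_a(i_a)\ge\Delta_a-\eta\sigma_a\ge\Big(\frac{1-6\eta}{1-8\eta}-\eta\Big)\sigma_a\ge(1+\eta)\sigma_a ,$$

and the test succeeds. ∎

### B.2 Idle Batches under a Random Order

**Lemma 4.** *Suppose that $Q\ge3\nu+2K+2$, $\kappa(\mu)\ge k$ and $\nu\ge40kK$. Then*

$$\mathbb E[w\,\mathbb 1_{\mathcal E}]/B\le\gamma_kK+\eta K+2.$$

*Proof.* Let $I$ be the number of idle batches and $v=K_2/K$. We first show that

$$\mathbb E[I\,\mathbb 1_{\mathcal E}]\le1+\frac Ks\cdot\frac{v^{k+1}}{k+1}. \tag{13}$$

If $J=0$, this follows from Lemma 2. Assume that $J\ge1$.

*Step 1. A bound that depends only on the order.* For $1\le b\le J$, let $A_b$ be the set of the first $mF+(b-1)s$ arms in the random order. These are the arms opened before batch $b$ of Step 2. For $x\in\mathbb R_+^K$, define

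$$\Psi(x)=\max_{1\le b\le J}\Big(b-\sum_{a\in A_b}x_a\Big)_+ .$$

On $\mathcal E$, suppose that $I>0$, and let $b\le J$ be the last idle batch. No arm of $A_b$ is waiting at its start. Each $a\in A_b$ has therefore hosted at least $y_a$ batches, and was itself waiting at the start of the first $y_a$ of them. So at least $\sum_{a\in A_b}y_a$ of the first $b$ batches are busy. This proves $I\le\Psi(y)$ on $\mathcal E$.

*Step 2. Reduction to $k$ equal jobs.* Let $Z=\sum_az_a$. Since $T^*\le4H$ and $J\le K$,

$$Z\ge\nu/20\ge2kK\ge k(J+K).$$

Also $z_a\le Z/k$ for every arm, because $\kappa(\mu)\ge k$.

We claim that $\sum_a\min(y_a,J)\ge kJ$. Let $\ell$ be the number of arms with $y_a\ge J$. The claim is clear if $\ell\ge k$. If $\ell<k$, it holds because the other arms have

$$\sum_{a:\,y_a<J} y_a\ge(1-\ell/k)Z-K\ge(k-\ell)(J+K)-K\ge(k-\ell)J.$$

Hence there is $x\le y$ with $x\in[0,J]^K$ and $\sum_ax_a=kJ$. The vertices of this polytope are the vectors $J\mathbb 1_S$ with $|S|=k$. The function $\Psi$ is convex and nonincreasing in each coordinate, and the order is uniform. For any fixed $S$ of size $k$, it follows that

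$$\mathbb E[\Psi(y)]\le\mathbb E[\Psi(x)]\le\mathbb E[\Psi(J\mathbb 1_S)].$$

Now $\Psi(J\mathbb 1_S)$ is the number of $b\le J$ with $A_b\cap S=\emptyset$. Therefore

$$\mathbb E[\Psi(J\mathbb 1_S)]\le\sum_{b=1}^J\Big(\frac{K_2-(b-1)s}{K}\Big)^k\le1+\frac1s\int_0^{K_2}\Big(\frac uK\Big)^kdu,$$

which proves Eq. (13).

*Step 3. Counting plays.* Step 1 of the algorithm uses $FB$ plays, and the first looks in Step 2 use $K_2L$. An idle batch has at most $B-s$ further plays, except that batch $J$ may have up to $B$. So on $\mathcal E$,

$$w\le FB+K_2L+(B-s)I+s .$$

Use $F=(1-v)K/m$, $L\le\eta B+1$ and Eq. (13). This gives

$$\mathbb E[w\,\mathbb 1_{\mathcal E}]/B\le Kg(v)+\eta K+1,\qquad g(v):=\frac{1-v}m+\frac vB+\Big(\frac1s-\frac1B\Big)\frac{v^{k+1}}{k+1}.$$

By Eq. (3), $g(\theta^{1/k})=\gamma_k$. The choice of $F$ ensures $0\le v-\theta^{1/k}<m/K$. On $[0,1]$ we have $g'\le\frac1s-\frac1m=\frac1{sm}$. Hence $Kg(v)\le\gamma_kK+1$. ∎

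### B.3 Proof of Theorem 2

Write $\Lambda_j,Q_j,\nu_j$ for the parameters of attempt $j$. Then $Q_{j+1}=Q_j^2$ and $\nu_{j+1}=2\nu_j$.

By Lemma 1, the error probability is at most $\sum_{j\ge0}(\delta/2)^{2^j}\le\delta$. On any instance, the hypothesis of Lemma 3 holds for all large $j$, and each such attempt returns an arm with probability at least $1-Q_j^{-3}$. The algorithm therefore stops almost surely and is $\delta$-correct.

Assume Eq. (5). Then $\Lambda_0=\log(2/\delta)$, and

$$\mathrm{kl}_\delta\le\Lambda_0\le\mathrm{kl}_\delta+2\le(1+\eta)\mathrm{kl}_\delta.$$

So $n(\mu)\le\nu_0\le(1+\eta)n(\mu)$. Moreover, $Q_0\ge40(n(\mu)+K)$, so the hypothesis of Lemma 3 holds in every attempt.

Attempt $j+1$ is run with probability at most $Q_j^{-3}$ and lasts at most $Q_j^2$ batches. The first attempt on its event $\mathcal E^c$, together with all later attempts, thus contributes at most

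$$Q_0^{-2}+\sum_{j\ge0}Q_j^{-1}\le1 \tag{14}$$

to $\mathbb E_\mu[\beta]$.

Part (a) follows from Eqs. (9), (10) and (14). In part (b) we have $0.53\nu_0+K/s\le\nu_0$, so Lemmas 3–4 and Eq. (14) give

$$\mathbb E_\mu[\beta]\le(1+43\eta)(1+\eta)n(\mu)+\eta K+\gamma_kK+4\le(1+50\eta)n(\mu)+\gamma_kK+4 .\qquad ∎$$

### B.4 Proof of Corollary 2

Apply Theorem 1 with $k=2$, $n=K/s$ and $\delta\le1/K$. We obtain an instance $\mu$ with $n(\mu)\le K/s+1$ on which the given algorithm needs at least $K/s+\gamma_2K-9$ batches in expectation.

For comparison, run Algorithm 1 with $\eta=1/(100K)$ and one change: the first attempt skips Steps 1–2 and uses this fixed vector $\mu$ as $\hat\mu$, with its best arm as $\hat a$. Lemma 1 relies only on the test and the cap $Q$, so the modified algorithm is still $\delta$-correct on all instances.

Eq. (5) holds at $\mu$ once $\delta$ is below a threshold depending only on $K$. Under $\mu$, Eqs. (11)–(12) hold with $\hat\Delta_a=\Delta_a$. Since $B\ge K$, the first attempt lasts at most

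$$\max\{(1+43\eta)\nu_0+KL/B,\ K/s\}+1\le K/s+5\le Q_0$$

batches. Its test succeeds on $\mathcal E$, exactly as in Lemma 3. By Eq. (14), the modified algorithm has $\mathbb E_\mu[\beta]\le K/s+6$.

The ratio of the two expectations is therefore at least $(K/s+\gamma_2K-9)/(K/s+6)$. As $K\to\infty$, uniformly over $B\ge K$, this tends to $1+\frac s{s+1}\big(1-\frac23\sqrt{s/(s+1)}\big)$. ∎

## C Constructing Configurations: Proof of Proposition 1

Increase one entry of $d$ so that the total is $qB$, and append zeros so that there are exactly $qs+1$ entries. We show by induction on $q$ that every such list is a sum of $q$ nonnegative integer vectors, each with total $B$ and at most $m$ nonzero entries. The appended entries then receive no plays. The case $q=0$ is trivial.

Let $q\ge1$, and sort the entries as $d_1\le\dots\le d_{qs+1}$. For $1\le i\le(q-1)s+1$, put

$$S_i=d_i+\dots+d_{i+s-1}.$$

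These sums are nondecreasing in $i$. The first $qs$ entries split into $q$ such windows, so $S_1\le B$. Let $i$ be the largest index with $S_i\le B$. We claim that $S_i+d_{i+s}\ge B$.

- If $i<(q-1)s+1$, then $S_i+d_{i+s}\ge S_{i+1}>B$.
- If $i=(q-1)s+1$, the entries before $d_i$ split into $q-1$ windows, each with sum at most $B$. Hence $S_i+d_{i+s}\ge qB-(q-1)B=B$.

Form one batch from all of $d_i,\dots,d_{i+s-1}$ together with $B-S_i$ units of $d_{i+s}$. Deleting the $s$ exhausted entries leaves $(q-1)s+1$ nonnegative integers with total $(q-1)B$, and the induction hypothesis applies. ∎
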